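# Computing Confidence Sets Competitive with Polytopes of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Shan, Srinivas and Vijayaraghavan showed that, for an arbitrary distribution over $\mathbb R^d$, an improper learner can nearly match the volume of the smallest Euclidean ball with a given coverage. A ball has no orientation. We ask what happens when the benchmark shape can be rotated. Already for rotated cubes, the guarantees for balls and ellipsoids lose a factor $\sqrt{\pi e/2}\approx2.07$ in $\mathrm{vol}^{1/d}$.

Our main result is a polynomial time algorithm that loses only a factor $1+\varepsilon$. It competes with every well-conditioned polytope that has $O(d)$ facets, works at every coverage level with constant slack, and outputs a single convex set. If the polytope contains the whole distribution, no conditioning is needed, so we can also compete with the minimum volume simplex.

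The output is not a polytope, and we show that learning cubes properly is NP-hard within a factor $\sqrt2-\varepsilon$. We also show that a polynomial number of statistical queries cannot give any constant factor once the number of facets is superlinear.

## 1 Introduction

Given samples from an unknown distribution $\mathcal D$ over $\mathbb R^d$ and a coverage level $\delta$, we want a set $S$ of small volume with $\mathcal D(S)\ge\delta$. Such sets are used in support estimation, anomaly detection and conformal prediction. Nothing is assumed about $\mathcal D$. Following Gao et al. [GSSV25a], we instead compare $S$ with the best member of a class $\mathcal C$.

> **Competing with a class $\mathcal C$.** A learner is $\Gamma$-competitive with slack $\gamma$ if, for every $\mathcal D$ and every $P\in\mathcal C$ with $\mathcal D(P)\ge\delta+\gamma$, its output satisfies, with probability at least $0.99$,
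> $$\mathcal D(S)\ge\delta,\qquad \mathrm{vol}(S)^{1/d}\le\Gamma\,\mathrm{vol}(P)^{1/d}.$$
> The learner is *proper* if $S\in\mathcal C$. Sample points in $P$ are *inliers*, and the rest are *outliers*.

**Shapes with an orientation.** For balls, [GSSV25a] achieves $\Gamma=1+d^{-1/2+o(1)}$ by outputting an ellipsoid, and shows that proper learners cannot match this. The difficulty there is to locate a center, and the mean of suitably preconditioned data serves as a substitute for it.

For a cube, the learner also faces an unknown rotation. The mean and covariance of the inliers may say nothing about it. Independent component analysis does not apply either, because the inliers can be distributed arbitrarily inside the cube. Is the unknown orientation a real obstacle, or can an improper learner avoid finding it?

**The family of polytopes.** Let $\mathcal P_\kappa$ be the class of bounded, full-dimensional polytopes with at most $\kappa d$ facets. Write such a polytope as $P=\{x:A(x-c)\le\mathbf 1\}$, where $c$ is its centroid and $A$ has one row per facet. With $|\cdot|$ the Euclidean norm and $\|A\|$ the operator norm, define the condition number
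$$\beta(P)=\frac{\|A\|\cdot\max_{x\in P}|x-c|}{\sqrt d}.$$
It is invariant under rigid motions and scaling. Let $\mathcal P_{\kappa,\beta}=\{P\in\mathcal P_\kappa:\beta(P)\le\beta\}$.

A parallelepiped $c+M[-1,1]^d$ has $\beta(P)\le\sqrt2\,\|M\|\|M^{-1}\|$. In particular, $\mathcal P_{2,\sqrt2}$ contains all cubes in all orientations.

### 1.1 Our Results

**Theorem 1.1 (Confidence sets competitive with polytopes).** *Fix $\varepsilon,\gamma\in(0,1)$ and $\kappa,\beta\ge1$. There is a randomized learner that is $(1+\varepsilon)$-competitive with $\mathcal P_{\kappa,\beta}$, with slack $\gamma$, at every coverage level $\delta$. Its output is convex. It uses $O_{\varepsilon,\gamma,\kappa,\beta}(1)\cdot d^{\,\mathrm{poly}(\kappa\beta/\varepsilon)}$ samples and time.*

The outliers may form a large majority. Membership in the output is decided by a semidefinite program of polynomial size. The constants are very large, and we have not tried to optimize them.

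Without outliers, the conditioning assumption can be dropped.

**Theorem 1.2 (Enclosing polytopes).** *Fix $\varepsilon\in(0,1)$ and $\kappa\ge1$. Given $\gamma>0$ and samples from an arbitrary $\mathcal D$, one can compute, with probability at least $0.99$, a convex set $S$ with $\mathcal D(S)\ge1-\gamma$ and*
$$\mathrm{vol}(S)^{1/d}\le(1+\varepsilon)\,\mathrm{vol}(P)^{1/d}$$
*for every $P\in\mathcal P_\kappa$ that contains the sample. The time is $O_{\varepsilon,\kappa}(1)\cdot\mathrm{poly}(1/\gamma)\cdot d^{O(\varepsilon^{-1}\log^2(2\kappa/\varepsilon))}$.*

To our knowledge, the best earlier polynomial time guarantees for these classes come from enclosing $P$ in a ball or an ellipsoid. This gives $\Gamma=\sqrt{\pi e/2}+o(1)$ for cubes and, even without outliers, $\Gamma=\Theta(\sqrt d)$ for simplices. Both ratios now become $1+\varepsilon$.

A regular simplex has $\beta(P)=\sqrt{d+1}$, so neither theorem covers simplices *with* outliers. We leave that case open.

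### 1.2 Separation from Proper Learning, and the Number of Facets

For balls, both proper and improper learners achieve $\Gamma=1+o(1)$. Once the shape can rotate, they are separated by a constant factor.

**Theorem 1.3 (NP-hardness of proper learning for cubes).** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, given a finite set $Y\subset\mathbb R^d$ and $s>0$, it is NP-hard to distinguish these cases:*

- *Some cube of side $2s$ contains $Y$.*
- *Every cube containing a $1-\gamma$ fraction of $Y$ has side at least $(\sqrt2-\varepsilon)\cdot2s$.*

Take $\mathcal D$ uniform on $Y$. It follows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fixed ratio below $\sqrt2$ can be achieved properly in polynomial time for every constant slack.

The next theorem is evidence that $O(d)$ facets is the limit for polynomial time. A *statistical query* of tolerance $\tau$ returns $\mathbb E_{\mathcal D}\phi$ up to error $\tau$, for a chosen function $\phi:\mathbb R^d\to[-1,1]$.

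**Theorem 1.4 (Many facets).** *For all integers $\Gamma,q\ge1$ there is a $\kappa$ such that the following holds for infinitely many $d$. No algorithm making $d^q$ statistical queries of tolerance $d^{-q}$ is $\Gamma$-competitive with $\mathcal P_\kappa$, even for $\delta=\gamma=1/2$ and even if it may output any measurable set.*

### 1.3 Application to Conformal Prediction

**Corollary 1.5.** *Fix $0<\gamma\le\alpha<1$ and $\varepsilon,\kappa,\beta$. There is a polynomial time conformal predictor with convex output that has coverage $1-\alpha$ on exchangeable data. Suppose the data are sufficiently (polynomially) many i.i.d. samples from $\mathcal D$, and $P\in\mathcal P_{\kappa,\beta}$ has $\mathcal D(P)\ge1-\alpha+\gamma$. Then with probability at least $0.98$ the output has volume at most $(1+\varepsilon)^d\,\mathrm{vol}(P)$.*

*Proof.* Learn $S$ from half of the data, with coverage $1-\alpha+\gamma/2$ and slack $\gamma/2$. Run split conformal prediction [VGS05] on the other half with the score $\mathrm{dist}(y,S)$. In the i.i.d. case, Hoeffding's inequality shows that the calibrated threshold is $0$ with high probability, and then the output is $S$. ∎

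### 1.4 Prior and Related Approaches

**Balls and ellipsoids.** Coresets give a proper approximation scheme for balls [BHI02], and [GSSV25a] improves the ratio by going improper. Its sequel [GSSV25b] competes with ellipsoids of bounded condition number, at a multiplicative loss in miscoverage. It treats other convex sets by enclosing them in ellipsoids. Braun et al. [BAJB25] fit linear images of $\ell_p$ balls by nonconvex optimization, without a polynomial time approximation guarantee.

**Enclosing shapes.** Minimum volume boxes can be approximated efficiently in three dimensions [BH01]. In high dimensions, the smallest enclosing simplex is NP-hard to compute [Pac02]. Polynomial sublevel sets have been studied as enclosing shapes [DH12, Las15]. For homogeneous polynomials their volume is convex in the coefficients, but it is difficult to evaluate, and outliers are not considered.

**Learning polytopes.** Parallelepipeds and simplices can be learned from *uniform* samples [FJK96, AGR13]. For parallelepipeds, a small fraction of corrupted samples can be tolerated [JKV23]. Intersections of $k$ halfspaces can be learned from positive examples, relative to a Gaussian reference, in time $d^{O(\log k)}$ at constant accuracy [DIKM26]. That is quasi-polynomial for a cube, and constant additive error does not control the volume of an exponentially small set.

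**Ideas we borrow.**

- Shrinking a convex body with the help of random samples is the method of [BV04].
- Testing an inequality by integrating it against squares of polynomials is due to Lasserre [Las11]. Chebyshev polynomials are the usual tool for analyzing this test.
- Giving each data point its own parameter, inside a common ellipsoid of small trace, comes from Charikar, Steinhardt and Valiant [CSV17]. Our repeated guessing of an inlier resembles [BHI02].
- Theorem 1.4 follows the moment matching approach of [DKS17].

The main new step is Lemma 4.3, which merges the separate parameters of many points into one convex constraint.

## 2 Technical Overview

We maintain a convex body $Q$ containing almost all inliers, and shrink it until its volume is close to that of $P$. We would like to cut $Q$ by a facet of $P$, but we cannot find one. We therefore relax the notion of a cutting plane.

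For $x\in\mathbb R^d$ write $\bar x=(x,\sqrt d)$. A **cut** is a polynomial map $\Phi:\mathbb R^d\to\mathbb R^{d+1}$. It **keeps** $x$ if
$$z\mapsto-\langle\bar x,\Phi(z)\rangle\quad\text{is a sum of squares of polynomials.}$$
This condition is convex in $\Phi$ and also convex in $x$. So we can search for cuts by semidefinite programming, and the set $K(\Phi)$ of kept points is closed and convex. Any $z$ with $\langle\bar z,\Phi(z)\rangle>0$ lies outside $K(\Phi)$.

### 2.1 Excess Volume Is Visible in Constant Degree

The first lemma shows that a distribution whose entropy $h$ is much larger than $\log\mathrm{vol}(P)$ must substantially violate the facet inequalities.

**Lemma 2.1 (Few violations imply small entropy).** *Let $P=\{x:\ell_i(x)\le0,\ i\le N\}$ be a polytope, with one affine function $\ell_i$ per facet. For $s\in\mathbb R^N$ put $P_s=\{x:\ell_i(x)\le s_i,\ i\le N\}$.*

*(a) Let $Z$ have a bounded density with bounded support, and let $t_1,\dots,t_N>0$. Put $V_i=\lfloor\max(\ell_i(Z),0)/t_i\rfloor$ and $u=\frac1N\sum_i\mathbb EV_i$. Then*
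$$h(Z)\le2N\sqrt u+\log\mathrm{vol}(P_s),\qquad s_i=t_i(1+\mathbb EV_i).$$

*(b) If every $\ell_i$ equals $-1$ at the centroid of $P$, then $\log\mathrm{vol}(P_s)\le\log\mathrm{vol}(P)+\sum_is_i$ for all $s\ge0$.*

*Proof.* By the Brunn–Minkowski inequality, $\log\mathrm{vol}(P_s)$ is concave in $s$.

(a) Among distributions on the nonnegative integers with mean $v$, the geometric one has the largest entropy. That entropy is $\log(1+v)+v\log(1+1/v)\le2\sqrt v$. Hence $H(V)\le2N\sqrt u$.

Given $V$, the point $Z$ lies in $P_{(t_i(1+V_i))_i}$. Jensen's inequality gives $h(Z\mid V)\le\log\mathrm{vol}(P_s)$. Finally, $h(Z)=H(V)+h(Z\mid V)$.

(b) Let $U$ be uniform on $P$. The partial derivative $w_i$ of $\log\mathrm{vol}(P_s)$ at $s=0$ is the density of $-\ell_i(U)$ at $0^+$. The tail function of $-\ell_i(U)$ is log-concave, so $\Pr[-\ell_i(U)\ge r]\le e^{-w_ir}$. This variable is nonnegative with mean $1$, so $w_i\le1$. A concave function lies below its tangent plane, which gives the claim. ∎

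The second lemma turns a violated inequality into a cut. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and put $p_m(x)=\mathrm{Ch}_m(1+x/(4m))$.

**Lemma 2.2 (Amplifying a violation).** *Suppose $\mathbb E|X|^k\le k!$ for all integers $k\ge1$, and let $0<\tau\le1$. Then*
$$\mathbb E\big[Xp_m(X)^2\big]\ge\tfrac14e^{\sqrt{m\tau}}\;\mathbb E\big[X\mathbf 1_{X\ge\tau}\big]-3.$$

*Proof.* On $[-8m,0]$ we have $|p_m|\le1$, so this range contributes at least $-1$. For $x<-8m$ we have $|p_m(x)|\le(|x|/2m)^m$, so this range contributes at least $-(2m+1)!/(2m)^{2m}\ge-2$. The range $[0,\tau)$ contributes a nonnegative amount. For $x\ge\tau$,
$$p_m(x)^2\ge\tfrac14\big(1+\sqrt{\tau/2m}\big)^{2m}\ge\tfrac14e^{\sqrt{m\tau}}.\qquad∎$$

These two lemmas suffice for Theorem 1.2.

### 2.2 Handling Outliers

With outliers, we do not know which points a cut should keep. Each round will lose a small constant fraction of the inliers and succeed with only constant probability. So we can afford only $O(1)$ rounds, and each must shrink $Q$ by a factor $e^{-\Omega(d)}$. A round has three parts.

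1. Adding the cuts of many facets gives a cut $\Phi^\star$ that keeps all of $P$ and is deep enough (Lemma 4.1).
2. A convex program gives each point $y$ its own cut $\Phi_y$. A short random search makes the cuts of almost all inliers close in $L^2$ (Lemma 4.2). They need not be close to $\Phi^\star$.
3. We merge these cuts (Lemma 4.3). Closeness in $L^2$ is not enough for this, because keeping a point is a condition at every $z$. So the program also penalizes derivatives. The Poincaré inequality then yields one polynomial of small mean that dominates all the differences at once.

### 2.3 Standard Tools

**Sampling.** Suppose a convex body $Q$ is given by a membership oracle, with known inner and outer balls whose radii have polynomial ratio. In polynomial time, one can estimate its volume to small relative error. One can also sample, up to small total variation error, from Lebesgue or Gaussian measure restricted to $Q$ [DFK91, LV07].

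**Moments.** Let $Z$ be log-concave. Borell's lemma gives an absolute constant $c_0\ge1$ such that $\mathbb E|\ell(Z)|^k\le k!\,(c_0\mathbb E|\ell(Z)|)^k$ for affine $\ell$. Polynomials $f$ of degree $D$ satisfy $\mathbb Ef^4\le O_D(1)(\mathbb Ef^2)^2$ [CW01].

Apply Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis of these polynomials. It shows that the average $\widehat{\mathbb E}$ over $O_{D,\eta}(1)\,d^{O(D)}$ samples of $Z$ satisfies, with high probability,
$$|\widehat{\mathbb E}fg-\mathbb Efg|\le\eta\sqrt{\mathbb Ef^2\,\mathbb Eg^2}\qquad\text{whenever }\deg f,\deg g\le D.\tag{1}$$
The same bound follows for vector-valued polynomials. We always take $D=4m$ and a sufficiently small constant $\eta\le1/2$. We draw enough samples to assume (1) in every round.

**Concentration.** Let $Z\sim\mu$, where $\mu$ has density proportional to $e^{-\varepsilon|x|^2}$ on a convex body. Then $\langle v,Z-\mathbb EZ\rangle$ is subgaussian with variance proxy $|v|^2/(2\varepsilon)$. For smooth $f$ and closed $K$,
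$$\mathrm{Var}f(Z)\le\tfrac1\varepsilon\mathbb E|\nabla f(Z)|^2,\qquad\mathbb E\,\mathrm{dist}(Z,K)^2\le\tfrac1\varepsilon\log\tfrac1{\mu(K)}.\tag{2}$$
These follow from the Poincaré and transportation inequalities for strongly log-concave measures [BL00].

**Generalization.** Each output is either an affine subspace or an ellipsoid intersected with $\mathrm{poly}(d)$ sets $K(\Phi)$ of degree $O(m)$. Membership is an existential formula over the reals of size $d^{O(m)}$, independent of the sample size. These sets therefore have VC-dimension $d^{O(m)}$ [GJ95].

As is customary, we count arithmetic operations on real numbers and suppress the numerical precision to which semidefinite programs are solved.

## 3 Competing with Polytopes That Contain the Data

Let $\tau=\varepsilon/(8c_0)$. Choose $m=O(\varepsilon^{-1}\log^2(2\kappa/\varepsilon))$ so that $20e^{-\sqrt{m\tau}}\le\tau(\varepsilon/\kappa)^2$. Let $M=M(m)$ be an upper bound on $\mathbb E[X^2p_m(X)^4]$ for all $X$ as in Lemma 2.2.

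> **Algorithm Enclose**
>
> **Input:** a finite set $Y\subset\mathbb R^d$.
>
> 1. If $Y$ lies in a hyperplane, return its affine hull. Otherwise compute an ellipsoid $Q\supseteq Y$ whose dilate by $1/(2d)$ about its center lies in $\mathrm{conv}\,Y$ [Kha96].
> 2. Let $Z$ be uniform on $Q$. Look for a cut $\Phi$ of degree at most $2m$ that keeps all of $Y$, such that $f(z)=\langle\bar z,\Phi(z)\rangle$ has $\widehat{\mathbb E}f\ge1$ and $\widehat{\mathbb E}f^2\le2M$.
> 3. If there is none, return $Q$. Otherwise replace $Q$ by $Q\cap K(\Phi)$ and go to step 2.

*Proof of Theorem 1.2.* We first bound the number of rounds. By (1), a cut found in step 2 has $\mathbb Ef\ge1/2$ and $\mathbb Ef^2\le4M$. Cauchy–Schwarz gives $\Pr[f(Z)>0]\ge1/(16M)$, so at least this fraction of the volume is removed. Since $Q\supseteq\mathrm{conv}\,Y$ throughout, there are $O(Md\log 2d)$ rounds. The coverage guarantee now follows from the VC bound.

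Now consider the final $Q$, and let $P=\{\ell_i\le0,\ i\le N\}\in\mathcal P_\kappa$ contain $Y$. Scale each $\ell_i$ so that $\mathbb E|\ell_i(Z)|=1/c_0$, and write $\ell_i(x)=\langle\bar a_i,\bar x\rangle$.

The cut $z\mapsto p_m(\ell_i(z))^2\,\bar a_i$ keeps $Y$. If $\mathbb E[\ell_i\,p_m(\ell_i)^2]$ were at least $2$, this cut would be feasible in step 2, by (1). So Lemma 2.2 gives
$$\mathbb E\big[\ell_i\mathbf 1_{\ell_i\ge\tau}\big]\le20e^{-\sqrt{m\tau}}\le\tau(\varepsilon/\kappa)^2.$$
In particular $\mathbb E\max(\ell_i,0)\le2\tau$, and hence $-\ell_i(\mathbb EZ)\ge1/c_0-4\tau\ge1/(2c_0)$.

Apply Lemma 2.1(a) with all $t_i=\tau$. Then $\mathbb EV_i\le(\varepsilon/\kappa)^2$ and $s_i\le2\tau\le-\varepsilon\,\ell_i(\mathbb EZ)$. So $P_s$ lies in the dilate of $P$ by $1+\varepsilon$ about $\mathbb EZ$. Therefore
$$\log\mathrm{vol}(Q)=h(Z)\le2\varepsilon d+\log\mathrm{vol}(P)+\varepsilon d.$$
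Rescaling $\varepsilon$ completes the proof. ∎

## 4 Finding Confidence Sets $(1+\varepsilon)$-Competitive with Polytopes

Fix $P=\{x:A(x-c)\le\mathbf 1\}\in\mathcal P_{\kappa,\beta}$, with $N$ facets. As in [GSSV25a], we begin by trying every ball that is centered at a sample point and has a sample point on its boundary. One of these balls, $Q_0$, is centered at an inlier and reaches exactly to the farthest inlier.

If the radius of $Q_0$ is zero, then $Q_0$ already contains all inliers and has volume zero. Otherwise, translate and scale so that $Q_0=B(0,\sqrt d)$, and discard the points outside it. Note that $|\bar x|^2\le2d$ on $Q_0$.

Now $0\in P$, and $P$ has diameter at least $\sqrt d$. Hence $\|A\|\le2\beta$ and $|Ac|\le\beta\sqrt d$. The facet functions $\ell(x)=A(x-c)-\mathbf 1$ therefore satisfy
$$\ell(x)=\bar A\bar x,\qquad\|\bar A\|\le L:=3\beta+\sqrt\kappa.$$
Every $d$-dimensional central section of $[-1,1]^N$ has volume at least $2^d$ [Vaa79]. Thus
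$$\mathrm{vol}(P)\ge(2/\|A\|)^d\ge\beta^{-d},\qquad\text{while}\quad\mathrm{vol}(Q_0)\le5^d.\tag{3}$$

Sections 4.1–4.3 describe one round. Its input is a convex body $Q\subseteq Q_0$ and a multiset $Y\subset Q$ of surviving sample points. Let $Z\sim\mu$, where $\mu$ has density proportional to $e^{-\varepsilon|x|^2}$ on $Q$.

Let $\mathcal H$ be the space of cuts of degree at most $2m$, with inner product and *gain*
$$(\Phi,\Psi)=\tfrac1d\widehat{\mathbb E}\langle\Phi(Z),\Psi(Z)\rangle,\qquad G(\Phi)=\tfrac1d\widehat{\mathbb E}\langle\bar Z,\Phi(Z)\rangle.$$
Then $|G(\Phi)|\le\sqrt2\,\|\Phi\|$.

A positive semidefinite operator $C=\sum_k\Psi_k\otimes\Psi_k$ on $\mathcal H$ defines two $(d+1)\times(d+1)$ matrix polynomials,
$$C(z)=\sum_k\Psi_k(z)\Psi_k(z)^\top,\qquad J_C(z)=\sum_k\nabla\Psi_k(z)\nabla\Psi_k(z)^\top,$$
where $\nabla\Psi_k$ is the Jacobian. Both depend linearly on $C$. Our regularizer is
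$$\nu(C)=\mathrm{tr}\,C+\Big(\tfrac1d\widehat{\mathbb E}\|J_C(Z)\|_F^2\Big)^{1/2}.$$
It is homogeneous, subadditive and monotone on the positive semidefinite cone.

### 4.1 A Deep Cut Exists

**Lemma 4.1.** *There are $m=\mathrm{poly}(\kappa\beta/\varepsilon)$ and $\Lambda=\Lambda(\varepsilon,\kappa,\beta)\ge1$ with the following property. If $\mathrm{vol}(Q)\ge e^{5\varepsilon d}\,\mathrm{vol}(P)$, then some $\Phi^\star\in\mathcal H$ keeps all of $P$ and satisfies*
$$G(\Phi^\star)\ge1,\qquad\nu(\Phi^\star\otimes\Phi^\star)\le\Lambda.$$

*Proof.* The density of $\mu$ is at most $e^{\varepsilon d}/\mathrm{vol}(Q)$, so $h(Z)\ge\log\mathrm{vol}(P)+4\varepsilon d$. Apply both parts of Lemma 2.1 with all $t_i$ equal to $t=\varepsilon/\kappa$. This gives
$$4\varepsilon d\le2N\sqrt u+Nt(1+u).$$
Since $N\le\kappa d$, we must have $u\ge t^2$. Put $q_i=\mathbb E[\ell_i\mathbf 1_{\ell_i\ge t}]\ge t\,\mathbb EV_i$. Since $N\ge d$, we get $\sum_iq_i\ge t^3d$.

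Next we discard the facets whose functions are large. Let $R=4L^2/t^3$ and $I=\{i:\mathbb E\ell_i^2\le R^2\}$. We have $\sum_i\mathbb E\ell_i^2\le2L^2d$, and $q_i\le\mathbb E\ell_i^2/R$ for $i\notin I$. Hence
$$\sum_{i\in I}q_i\ge t^3d/2.$$

For $i\in I$, the variable $\ell_i(Z)$ has mean at most $R$ in absolute value, and it is subgaussian with variance proxy $L^2/(2\varepsilon)$. So for some $\sigma=O(R+L/\sqrt\varepsilon)$ with $\sigma\ge1$, each $\ell_i(Z)/\sigma$ with $i\in I$ satisfies the hypothesis of Lemma 2.2. Define
$$\Phi^\star(z)=\bar A^\top\pi(z),\qquad\pi_i(z)=\sigma^{-1}p_m(\ell_i(z)/\sigma)^2\,\mathbf 1_{i\in I}.$$

For $x\in P$, the polynomial $-\langle\bar x,\Phi^\star(z)\rangle=\sum_i(-\ell_i(x))\pi_i(z)$ is a sum of squares. So $\Phi^\star$ keeps $P$. By Lemma 2.2 with $\tau=t/\sigma$,
$$\mathbb E\langle\bar Z,\Phi^\star(Z)\rangle\ge\frac{t^3d}{8\sigma}e^{\sqrt{mt/\sigma}}-3\kappa d\ge2d$$
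for a suitable $m=\mathrm{poly}(\kappa\beta/\varepsilon)$.

It remains to bound $\nu$. We have $\nabla\Phi^\star=\bar A^\top D(z)A$, where $D(z)$ is diagonal with entries $\sigma^{-2}(p_m^2)'(\ell_i(z)/\sigma)\mathbf 1_{i\in I}$. Therefore
$$|\Phi^\star|^2\le L^2\sum_i\pi_i^2,\qquad\|\nabla\Phi^\star\nabla\Phi^{\star\top}\|_F^2\le L^8\sum_iD_{ii}^4.$$
The second bound holds because its left side is the fourth power of the Schatten 4-norm of $\nabla\Phi^\star$. Each nonzero summand is a fixed polynomial of $\ell_i(Z)/\sigma$. So both sums have expectation $O_{\varepsilon,\kappa,\beta}(d)$. Finally, (1) transfers these estimates to $\widehat{\mathbb E}$. ∎

### 4.2 One Cut per Point

Fix the absolute constants $a=1/24$ and $\xi=a^4/32$. Let $\rho\in(0,1)$ be the fraction of points we are prepared to lose in one round. Put
$$k_0=\lceil32\Lambda^2/(\rho\xi)\rceil,\qquad\theta_0=2^{-k_0-2}.$$
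For a center $\Psi\in\mathcal H$ and $\lambda>0$, consider the following convex program in the variables $C$ and $(\Phi_y)_{y\in Y}$:
$$\min\ \frac1{|Y|}\sum_{y\in Y}\|\Phi_y-\Psi\|^2+\lambda\nu(C)\quad\text{s.t.}\quad\Phi_y\text{ keeps }y,\quad\Phi_y\otimes\Phi_y\preceq C\quad(y\in Y).\tag{4}$$
By Schur complements, this is a semidefinite program of polynomial size.

> **Algorithm Search**
>
> 1. Let $\Psi$ be the projection of $0$ onto the halfspace $\{G\ge1\}$ of $\mathcal H$.
> 2. For each $\theta\in\{2^{-3},2^{-4},\dots,\theta_0\}$, solve (4) with $\lambda=\rho\theta/(4\Lambda)$. Select a $\theta$ whose solution has $\theta\,\nu(C)\le\xi$.
> 3. With probability $1/2$, return this solution and $Y'=\{y:\|\Phi_y-\Psi\|^2\le\theta\}$.
> 4. Otherwise pick $y\in Y$ uniformly, replace $\Psi$ by the projection of $\Phi_y$ onto $\{G\ge1\}$, and go to step 2.
>
> Abort if no $\theta$ qualifies, or after more than $2\Lambda/\theta_0$ updates.

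**Lemma 4.2.** *Suppose $\Phi^\star$ is as in Lemma 4.1. With probability at least $\frac12(\rho/4)^{2\Lambda/\theta_0}$, Search returns a set $Y'$ that misses at most $\rho|Y|$ points of $Y\cap P$, and every $y\in Y'$ satisfies*
$$G(\Phi_y)\ge\tfrac12,\qquad\|\Phi_y\|^2\le9\Lambda.\tag{5}$$

*Proof.* We maintain $\|\Psi-\Phi^\star\|^2\le\Lambda$, which implies $\|\Psi\|^2\le4\Lambda$. This holds initially, because projecting onto $\{G\ge1\}$ does not increase the distance to $\Phi^\star$. Since $G(\Psi)\ge1$ and $\theta\le1/8$, the invariant implies (5).

*Some $\theta$ qualifies.* Let $v(\lambda)$ be the value of (4). The zero solution is feasible, so $0\le v\le4\Lambda$. The optimal solution for $\lambda$ is also feasible for $\lambda/2$, so
$$v(\lambda)-v(\lambda/2)\ge\frac{\lambda\nu(C)}2=\frac{\rho}{8\Lambda}\,\theta\nu(C).$$
Summed over the $k_0$ values of $\theta$, the left side telescopes to at most $4\Lambda$. Hence one value has $\theta\nu(C)\le\xi$.

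*Either $Y'$ is good or we can make progress.* Let
$$W=\{y\in Y\cap P:\ 2(\Phi_y-\Psi,\Phi^\star-\Phi_y)<-\theta/2\}.$$
For $s\in(0,1)$, replace $\Phi_y$ by $(1-s)\Phi_y+s\Phi^\star$ for each $y\in W$, and replace $C$ by $C+s\,\Phi^\star\otimes\Phi^\star$. The result is feasible, since $\Phi^\star$ keeps $P$ and $\Phi\mapsto\Phi\otimes\Phi$ is convex in the semidefinite order. Letting $s\to0$, optimality gives
$$0\le\frac2{|Y|}\sum_{y\in W}(\Phi_y-\Psi,\Phi^\star-\Phi_y)+\lambda\Lambda\le-\frac{\theta|W|}{2|Y|}+\frac{\rho\theta}4.$$
Thus $|W|\le\rho|Y|/2$.

If $Y'$ misses at most $\rho|Y|$ inliers, we return it with probability $1/2$. Otherwise at least $\rho|Y|/2$ inliers lie outside $Y'\cup W$. Each of them satisfies
$$\|\Phi^\star-\Psi\|^2-\|\Phi^\star-\Phi_y\|^2=\|\Phi_y-\Psi\|^2+2(\Phi_y-\Psi,\Phi^\star-\Phi_y)\ge\theta/2.$$
With probability at least $\rho/4$ we continue and pick such a point. Then $\|\Psi-\Phi^\star\|^2$ decreases by at least $\theta_0/2$. This can happen at most $2\Lambda/\theta_0$ times in succession. ∎

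### 4.3 Merging the Cuts

**Lemma 4.3.** *From any output of Search with $Y'\neq\emptyset$, one can compute a cut $\Phi$ of degree at most $8m$ that keeps the unit ball around every point of $Y'$. If (5) holds and $d\ge d_0(\varepsilon,\Lambda,\rho)$, then*
$$\mu(K(\Phi))\le\exp\big(-\varepsilon d/(288\Lambda)\big).$$

*Proof.* Fix $y_0\in Y'$, and put $\Delta_y=(\Phi_{y_0}-\Phi_y)/2$ for $y\in Y'$. Then $\Delta_y\otimes\Delta_y\preceq C$ and $\|\Delta_y\|^2\le\theta$. In this proof, $O(\cdot)$ hides constants depending on $\varepsilon,\Lambda,\rho$.

*Step 1: truncate the spectrum.* Write $C=\sum_kc_kf_k\otimes f_k$ with $c_k>0$ and $f_k$ orthonormal in $\mathcal H$. Define
$$b_k=2\min(c_k,\theta),\qquad C'=\sum_kb_kf_k\otimes f_k.$$
Each $\Delta_y$ lies in the span of the $f_k$, and
$$\sum_k\frac{(\Delta_y,f_k)^2}{b_k}\le\frac12\sum_k\frac{(\Delta_y,f_k)^2}{c_k}+\frac{\|\Delta_y\|^2}{2\theta}\le1.$$
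Consequently
$$\Delta_y\otimes\Delta_y\preceq C'\preceq2C,\qquad\sum_kb_k^2\le4\theta\,\mathrm{tr}\,C\le4\xi.\tag{6}$$

*Step 2: the matrix $C'(Z)$ is small on average.* Let
$$X=\mathbb E\|C'(Z)\|_F^2=\sum_{k,l}b_kb_l\,\mathbb E\langle f_k(Z),f_l(Z)\rangle^2.$$
We split each expectation into a squared mean and a variance.

By (1), the Gram matrix $g_{kl}=\mathbb E\langle f_k,f_l\rangle$ has operator norm at most $2d$. Using $b_kb_l\le(b_k^2+b_l^2)/2$, the squared means contribute at most
$$\sum_kb_k^2\sum_lg_{kl}^2\le16\xi d^2.$$

The gradient of $\langle f_k,f_l\rangle$ is $\nabla f_k^\top f_l+\nabla f_l^\top f_k$. By (2), the variances contribute at most
$$\frac4\varepsilon\sum_{k,l}b_kb_l\,\mathbb E|\nabla f_k^\top f_l|^2=\frac4\varepsilon\,\mathbb E\,\mathrm{tr}\big(J_{C'}(Z)C'(Z)\big)\le\frac X2+\frac8{\varepsilon^2}\mathbb E\|J_{C'}(Z)\|_F^2.$$
By (1) and (6), $\mathbb E\|J_{C'}\|_F^2\le8d\,\nu(C)^2\le8d(\xi/\theta_0)^2$. We conclude that
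$$X\le32\xi d^2+O(d)=a^4d^2+O(d).\tag{7}$$

*Step 3: one polynomial dominates all differences.* Write $p\sqsubseteq q$ if $q-p$ is a sum of squares of polynomials in $z$. For $y\in Y'$ put $u_y(z)=\langle\bar y,\Delta_y(z)\rangle$. Then
$$2u_y\sqsubseteq ad+\frac{u_y^2}{ad},\qquad u_y^2\sqsubseteq\bar y^\top C'(z)\bar y,\qquad\bar y^\top C'(z)\bar y\sqsubseteq a^2d^2+\frac{\|C'(z)\|_F^2}{a^2}.$$
The first relation completes a square, and the second follows from (6). The third follows by expanding $\|\frac a2\bar y\bar y^\top-\frac1aC'(z)\|_F^2$ and using $|\bar y|^2\le2d$.

Let $F$ consist of the first $d$ coordinates of $\Phi_{y_0}$. For $|v|\le1$, completing squares gives $\langle v,F\rangle\sqsubseteq(d+|F|^2)/(2\sqrt d)$. Altogether,
$$2u_y+\langle v,F\rangle\ \sqsubseteq\ r(z):=2ad+\frac{\|C'(z)\|_F^2}{a^3d}+\frac{d+|F(z)|^2}{2\sqrt d}.$$
The polynomial $r$ depends on neither $y$ nor $v$.

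Define $\Phi=\Phi_{y_0}-(0,\dots,0,r/\sqrt d)$. For $x=y+v$,
$$-\langle\bar x,\Phi\rangle=-\langle\bar y,\Phi_y\rangle+\big(r-2u_y-\langle v,F\rangle\big),$$
which is a sum of squares. So $\Phi$ keeps $B(y,1)$.

*Step 4: the merged cut is deep.* By (1) and (5), we have $\mathbb E|F|^2\le18\Lambda d$ and $\mathbb E\langle\bar Z,\Phi_{y_0}(Z)\rangle\ge7d/16$. By (7),
$$\mathbb Er\le3ad+O(\sqrt d)=d/8+O(\sqrt d).$$
So $\mathbb E\langle\bar Z,\Phi(Z)\rangle\ge d/4$ once $d\ge d_0$.

For every $z$ and every $x\in K(\Phi)$ we have $\langle\bar x,\Phi(z)\rangle\le0$. Hence $\langle\bar z,\Phi(z)\rangle\le\langle z-x,F(z)\rangle$. Taking $x$ nearest to $z$ and applying Cauchy–Schwarz,
$$(d/4)^2\le\mathbb E\,\mathrm{dist}(Z,K(\Phi))^2\cdot18\Lambda d.$$
The second inequality in (2) now gives the claim. ∎

### 4.4 Completing the Proof of Theorem 1.1

Set
$$T=1+\lceil288\Lambda\log(5\beta)/\varepsilon\rceil,\qquad\rho=\gamma/(4T).$$
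The constants are chosen in the order $m,\Lambda,T,\rho,\theta_0,d_0$, so there is no circular dependence.

> **Algorithm Dense_Body**
>
> **Input:** $n$ sample points and a coverage level $\delta$.
>
> 1. For each initial ball $Q_0$, perform a sufficiently large constant number of independent runs. A run starts from $Q=Q_0$, with $Y$ the sample points in $Q_0$. It repeats the following up to $T$ times:
>    - Call Search. End the run if it aborts or if $Y'=\emptyset$.
>    - Compute $\Phi$ by Lemma 4.3. Replace $Q$ by $Q\cap K(\Phi)$ and $Y$ by $Y'$.
> 2. Consider all sets $Q$ encountered, including the initial balls. Among those containing at least $(\delta+\gamma/2)n$ sample points, return one of smallest estimated volume.

No runs are made from balls of radius zero. In every run, $Q$ contains $Q_0\cap B(y,1)$ for each surviving point $y$, and hence a known ball of radius $1/2$. Sampling and volume estimation therefore take polynomial time.

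Choose $n=O_{\varepsilon,\gamma,\kappa,\beta}(1)\,d^{O(m)}$. With high probability, empirical and true coverage then differ by at most $\gamma/4$, both for $P$ and for all possible outputs. So the output has coverage at least $\delta$, and there are at least $(\delta+3\gamma/4)n$ inliers.

Suppose $d\ge d_0$, and consider a run from the correct $Q_0$. Let $w(Q)=\int_Qe^{-\varepsilon|x|^2}dx$. By (3), $w(Q_0)\le5^d$. As long as $\mathrm{vol}(Q)\ge e^{5\varepsilon d}\mathrm{vol}(P)$, two things hold:

- By (3), $w(Q)\ge e^{-\varepsilon d}\mathrm{vol}(Q)\ge\beta^{-d}$.
- By Lemmas 4.1–4.3, with constant probability the next round loses at most $\rho n$ inliers and multiplies $w(Q)$ by at most $e^{-\varepsilon d/(288\Lambda)}$.

So with constant probability, within $T$ rounds the run reaches a body with $\mathrm{vol}(Q)<e^{5\varepsilon d}\mathrm{vol}(P)$, having lost at most $\gamma n/4$ inliers. This body is eligible in step 2. A constant number of runs makes the success probability as close to $1$ as we need. Estimating volumes within a factor $e^\varepsilon$ gives $\Gamma\le e^{7\varepsilon}$, and we rescale $\varepsilon$.

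If $d<d_0$, then $n$ is bounded by a constant. In that case we generate the candidates for step 2 by running Enclose on every subset of the sample. The subset of inliers gives the required candidate. ∎

## 5 Hardness Results

### 5.1 NP-hardness of Proper Learning

We use the following theorem of Khot [Kho01]. For every sufficiently large constant $t$ there is a $\Delta$ such that, among graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $t$-colorable graphs from graphs with no independent set of relative size $t^{-(\log t)/25}$.

*Proof of Theorem 1.3.* Fix a small $\eta>0$. Choose $t$ so that, in the second case of Khot's theorem, every $t$-colorable induced subgraph has at most an $\eta$ fraction of the vertices. Take disjoint copies of the graph and add at most an $\eta$ fraction of isolated vertices, so that the number $n$ of vertices is a power of $4$. The bound on $t$-colorable induced subgraphs becomes $2\eta n$.

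Let $d=nt$, with coordinates indexed by pairs $(v,j)$, where $v$ is a vertex and $j\in\mathbb Z_t$. Put $s=n^{-1/2}$. The set $Y$ consists of the following points, with all choices of signs:
$$\sum_j\pm e_{v,j}\quad\text{for each vertex }v,\qquad\pm e_{v,j}\pm e_{w,j}\quad\text{for each edge }vw\text{ and each }j.$$
Thus $|Y|\le(2^t+2\Delta t)n$. Choose the constant $\gamma$ so that $2\gamma|Y|\le\eta n$.

*Completeness.* Let $\chi$ be a proper $t$-coloring, and let $H$ be an $n\times n$ Hadamard matrix. The $d$ vectors
$$u_{i,j}=s\sum_vH_{iv}\,e_{v,\chi(v)+j}$$
are orthonormal. Each point of $Y$ shares at most one nonzero coordinate with each $u_{i,j}$. So $Y$ lies in the cube $\{x:|\langle u_{i,j},x\rangle|\le s\text{ for all }i,j\}$.

*Soundness.* Suppose a cube of side $2r$ misses at most $\gamma|Y|$ points. Call a vertex *bad* if it occurs in the support of a missed point, and *good* otherwise. There are at most $\eta n$ bad vertices. By averaging over the $d$ axes of the cube, some unit axis $u$ has squared norm at most $\eta$ on the coordinates of bad vertices.

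If both $y$ and $-y$ lie in the cube, then $|\langle u,y\rangle|\le r$. So for good vertices $v$, and for edges $vw$ between good vertices,
$$\sum_j|u_{v,j}|\le r,\qquad|u_{v,j}|+|u_{w,j}|\le r.$$
Give a good vertex $v$ the color $j$ if $|u_{v,j}|>r/2$. This is a proper partial coloring, so it colors at most $2\eta n$ vertices.

A colored vertex contributes at most $r^2$ to $|u|^2$, and an uncolored good vertex contributes at most $r^2/2$. Hence $1-\eta\le nr^2(1/2+\eta)$. For small $\eta$ this gives $r\ge(\sqrt2-\varepsilon)s$. ∎

### 5.2 Statistical Query Hardness with Many Facets

Call a random unit vector an *$m$-design* if its moments of degree at most $m$ equal those of the uniform distribution on the sphere. Write $B^d$ for the unit ball.

**Lemma 5.1 (Designs in small polytopes).** *For all integers $\Gamma\ge1$ and $m\ge2$ there are $k$ and $\kappa$ with the following property. For every large multiple $d$ of $k$, there are an $m$-design $\Theta$ in $\mathbb R^d$ and a polytope $P\in\mathcal P_\kappa$ containing $0$ such that*
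$$\Pr[\Theta\notin P]=O(d^{-m}),\qquad\mathrm{vol}(P)\le(2\Gamma)^{-d}\,\mathrm{vol}(B^d).$$

*Proof.* *The polytope.* Let $k>4m$ and $d=kb$. By Carathéodory's theorem, there is a symmetric $m$-design in $\mathbb R^k$ supported on at most $2(k+1)^m$ points. Let $K$ be their convex hull.

The mean width of $K$ is $O(\sqrt{m\log k/k})$. By Urysohn's inequality, so is $(\mathrm{vol}\,K/\mathrm{vol}\,B^k)^{1/k}$. Let $P$ be the product of $b$ copies of $2K/\sqrt b$. Since $\mathrm{vol}(B^k)^{1/k}=\Theta(k^{-1/2})$, the volume bound holds for a large enough constant $k$. The number of facets of $P$ is $b$ times a constant.

*The block lengths.* Split a uniform unit vector $\omega\in\mathbb R^d$ into blocks $\omega_1,\dots,\omega_b$, and put $s_i=b|\omega_i|^2$. We will replace $s$ by a bounded vector with the same first $m$ power sums.

We can write $s_i=g_i/(\frac1b\sum_lg_l)$ with i.i.d. $g_i\sim\chi_k^2/k$. These variables have moments of all orders. So the vector $(\frac1b\sum_is_i^j)_{j\le m}$ lies in any fixed neighborhood of $(\mathbb Eg_1^j)_{j\le m}$, except with probability $O(d^{-m})$.

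Gauss–Laguerre quadrature reproduces the first $m$ moments of $g_1$ using $m$ distinct positive nodes with positive weights. Gershgorin's theorem, applied to the Jacobi matrix of the Laguerre polynomials, bounds the nodes by $2+8m/k<4$.

The derivative of these $m$ moments with respect to the nodes is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, any nearby moment vector can be reproduced using any nearby weights and suitable nodes in $(0,4)$. Choose weights that are multiples of $1/b$. This gives a vector $s'\in(0,4)^b$ with the same first $m$ power sums as $s$. On the exceptional event, set $s'=s$.

*The design.* Permute the entries of $s'$ uniformly at random. Put $\Theta=(\sqrt{s_i'/b}\;w_i)_{i\le b}$, where the $w_i$ are independent copies of the design in $\mathbb R^k$. Then $|\Theta|=1$, and $\Theta\in P$ outside the exceptional event.

Consider a monomial of degree at most $m$. If it has odd degree in some block, its mean is zero under both $\Theta$ and $\omega$. Otherwise its mean is a product of moments of the block directions, which agree, times the mean of a monomial in $s'$ or in $s$. After averaging over permutations, this last monomial is a polynomial in the first $m$ power sums. So the two means agree. ∎

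*Proof of Theorem 1.4.* Take $m=6q+2$ in Lemma 5.1. Let $R$ be the norm of an independent uniform point of $B^d$, and let $U$ be a Haar random rotation. Let $\mathcal D_U$ be the law of $R\,U\Theta\,\mathbf 1_{\Theta\in P}$ given $U$. It is supported on $UP$.

For a query $\phi$, define $f(\omega)=\mathbb E\phi(R\omega)$ on the sphere. Then
$$\mathbb E_{\mathcal D_U}\phi=\mathbb E_\Theta f(U\Theta)+O(d^{-m}).$$
The mean over $U$ of $\mathbb E_\Theta f(U\Theta)$ is the average of $\phi$ over $B^d$.

Expand $f=\sum_lf_l$ in spherical harmonics. Let $C_l$ be the Gegenbauer polynomials normalized by $C_l(1)=1$, and let $\Theta'$ be an independent copy of $\Theta$. The Funk–Hecke formula gives
$$\mathrm{Var}_U\big(\mathbb E_\Theta f(U\Theta)\big)=\sum_{l\ge1}\|f_l\|_2^2\;\mathbb E\,C_l(\langle\Theta,\Theta'\rangle).$$
The terms with $l\le m$ vanish, because $\Theta$ is a design.

For $l>m$, use Laplace's formula $C_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It gives $|C_l(t)|\le\mathbb E(t^2+\zeta^2)^{m/2}$. Both $\mathbb E\zeta^m$ and $\mathbb E\langle\Theta,\Theta'\rangle^m$ are $O(d^{-m/2})$, the latter by the design property. So the variance is $O(d^{-m/2})$.

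Fix the algorithm's random bits, and answer each query with its average over $B^d$. The queries and the output $S$ are then independent of $U$. Count $\mathbf 1_S$ as one more query. By Chebyshev's inequality, all answers are within $d^{-q}$ of their values under $\mathcal D_U$, except with probability $O(d^{3q-m/2})=O(1/d)$.

When all answers are this accurate, $\mathcal D_U(S)\ge1/2$ implies
$$\mathrm{vol}(S)\ge\tfrac14\mathrm{vol}(B^d)>\Gamma^d\,\mathrm{vol}(P).$$
So for some $U$, the algorithm fails with probability $1-O(1/d)$. ∎
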